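# Optimistic Tracking: Kalman Accuracy in Near-Linear Time and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear regression with correlated features and a target that follows a random walk. The Kalman filter is optimal here, but it stores a $d\times d$ matrix and needs a model of the drift. Gain adaptation was introduced to reach the same accuracy at linear cost and without the model. Whether this is possible for correlated features has remained open. Per-feature step sizes and momentum can miss the Kalman error by a factor of order $\sqrt d$, however they are tuned. We show that multi-scale damping, which can be written as an optimistic meta-gradient method (Flennerhag et al., 2023), closes this gap in near-linear time and memory. One optimistic learner is within a polylogarithmic factor of the Kalman filter at every drift speed. A small ensemble is within a factor $1+\epsilon$ whenever the filter's excess error is polylogarithmically smaller than the label noise. In that regime, a diagonal drift model can also be learned from the data.

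## 1 Introduction

In tracking, a learner fits a model to a stream of data whose source keeps changing. The standard instance is linear regression with weights that follow a random walk (Widrow et al., 1976; Ljung and Gunnarsson, 1990). It is the basic model of adaptive filtering. It was also the setting of early meta-gradient methods (Sutton, 1992a), and it remains a test problem for continual learning (Degris et al., 2024).

**The learner's problem** is to keep its prediction error close to the noise floor. The Kalman filter (Kalman, 1960) does this optimally, using $\Theta(d^2)$ memory and time per round, provided that it is told the covariances of the drift and the noise. Stochastic gradient descent, known here as LMS, costs $O(d)$ but can be far less accurate.

**The meta-learner's problem** is to improve the learner's updates without giving up their low cost. Sutton (1992b) proposed to adapt one step size per feature, and compared methods on asymptotic error, computation and prior knowledge. In an experiment with independent features and diagonal drift, his linear-cost methods came close to the Kalman filter. Later work improved their robustness (Mahmood et al., 2012). This leaves the question of whether a learner can do well on all three counts when the features are correlated. The difficulty is that the optimal gain then involves the inverse square root of the feature covariance, which a linear-memory learner cannot store.

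Existing theory does not answer this question. Classical small-gain formulas show that both LMS and recursive least squares generally fall short of the Kalman filter (Ljung and Gunnarsson, 1990). Linear-time least-squares recursions need shift-structured features (Ljung et al., 1978). At small step sizes, constant momentum amounts to rescaling the step (Roy and Shynk, 1990; Yuan et al., 2016). Recent work bounds the tracking error of momentum LMS and Adam under weak assumptions on the data (Jin et al., 2026; Zheng et al., 2026), or aggregates trackers with different scalar step sizes (Khodadadian, 2026). We know of no method with near-linear memory that has been shown to come within even a polylogarithmic factor of the Kalman filter for a general feature covariance.

Our method resembles that of Flennerhag et al. (2023). For a fixed convex objective, they treat the update as a quantity learned online. Momentum is the simplest case. Acceleration comes from giving the meta-learner *hints*, which can equivalently be supplied as bootstrapped targets (Flennerhag et al., 2022). Our learner for a moving target can be written in the same form, and we analyse it in the frequency domain. Learning the update produces the required matrix square root implicitly, and suitable hints damp the resulting oscillations at every time scale. We make the following contributions:

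1. We show that per-feature step sizes with constant momentum can be worse than the Kalman filter by a factor of order $\sqrt d$ (Section 5).
2. We construct hints that reduce this factor to a polylogarithm at every drift speed (Section 6).
3. We show that a plain average of optimistic learners reduces it to $1+\epsilon$ under slow drift (Section 6.1).
4. We obtain the last guarantee for unknown diagonal drift and unknown noise level (Section 6.2).

## 2 Meta-learning meets adaptive filtering

**Problem definition.** Starting from a fixed $x_0^*\in\mathbb R^d$, targets and labels are generated by
$$x_t^*=x_{t-1}^*+\xi_t,\qquad y_t=\langle z_t,x_t^*\rangle+\eta_t .$$
Here $\xi_t\sim\mathcal N(0,Q)$ with $Q\succ0$, and $\eta_t\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. The features $z_t$ are identically distributed, and all the variables $\xi_t,z_t,\eta_t$ are independent. We write $H=\mathbb E[z_tz_t^\top]\succ0$ and $\|a\|_H^2=a^\top Ha$. We assume bounded kurtosis:
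$$\mathbb E\langle z_t,a\rangle^4\le\kappa\|a\|_H^4\qquad\text{for all }a\in\mathbb R^d. \tag{1}$$
Necessarily $\kappa\ge1$, and Gaussian features satisfy (1) with $\kappa=3$. The learner never has access to $H$.

The learner chooses $x_t$ before seeing $(z_t,y_t)$. With $e_t=x_t-x_t^*$, its mean squared prediction error is $\sigma^2+\mathbb E\|e_t\|_H^2$. We measure the excess by
$$S_T=\sum_{t=1}^T\mathbb E\|e_t\|_H^2,\qquad \mathcal E=\limsup_{T\to\infty}S_T/T .$$
Let $\mathcal E^*$ be the value of $\mathcal E$ for the Kalman filter that knows $x_0^*$, $Q$ and $\sigma$. No learner does better.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $QH$, and set
$$\mu=\sum_{i=1}^d\sqrt{\lambda_i}.$$
We assume a known bound $\tau\ge2+(\sigma+\kappa\mu)/\sqrt{\lambda_d}$ on the longest time scale of the problem. Note that $\tau\ge d$. Costs are counted in arithmetic operations and stored real numbers, and will depend on $\tau$ only through $\log\tau$.

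**Algorithm.** The learner moves by $x_t=x_{t-1}+w_t$, and the update $w_t$ is the meta-parameter. The meta-loss is $h_t(w)=\frac12(\langle z_t,x_{t-1}+w\rangle-y_t)^2$, with meta-gradient
$$g_t=\nabla h_t(w_t)=(\langle z_t,x_t\rangle-y_t)\,z_t .$$
Given a gain matrix $G\succ0$ and a hint $\tilde g_{t+1}$, optimistic Follow-the-Regularised-Leader (Rakhlin and Sridharan, 2013) selects
$$w_{t+1}=\arg\min_w\Big\{\Big\langle\tilde g_{t+1}+\sum_{s\le t}g_s,\,w\Big\rangle+\tfrac12\|w\|_{G^{-1}}^2\Big\}=-G\Big(\tilde g_{t+1}+\sum_{s\le t}g_s\Big). \tag{2}$$

**Hints.** Fix an integer $K\ge1$ and a strength $\gamma\in(0,\frac12]$. For $k=1,\dots,K$, let $v^k_t$ be a moving average of past updates with rate $\rho_k=2^{-k}$. We use
$$\tilde g_{t+1}=\frac\gamma K\,G^{-1}\sum_{k=1}^Kv_{t+1}^k. \tag{3}$$
For the learner to come to rest, its future gradients must sum to roughly $G^{-1}w_t$. The hint is a smoothed fraction of this forecast.

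Subtracting consecutive instances of (2) gives Algorithm 1. The hint becomes a gradient step on $\frac{\gamma}{2K}\sum_k\rho_k\|w-v_t^k\|^2$, so the averages act as bootstrapped targets. Algorithm 2 averages several such learners.

> **Algorithm 1: Optimistic tracking.**
> **Input:** gain $G$, depth $K$, strength $\gamma$, initialisation $x_0$.
> Set $x_1=x_0$ and $w_1=v_1^1=\dots=v_1^K=0$. For $t=1,2,\dots$:
> 1. $g_t=(\langle z_t,x_t\rangle-y_t)z_t$
> 2. $w_{t+1}=w_t-Gg_t-\frac\gamma K\sum_k\rho_k(w_t-v_t^k)$
> 3. $v_{t+1}^k=v_t^k+\rho_k(w_t-v_t^k)$ for each $k$
> 4. $x_{t+1}=x_t+w_{t+1}$

> **Algorithm 2: Optimistic ensemble.**
> **Input:** $G,K,\gamma,x_0$, ensemble size $J$.
> 1. Set $c_j=\tan\frac{(2j-1)\pi}{4J}$ for $j=1,\dots,J$.
> 2. Run $J$ copies of Algorithm 1 on the same data, with gains $c_j^2G$.
> 3. In each round, output the uniform average of their iterates.

Algorithm 2 stores $O(dJK)$ numbers besides $G$. A round takes $O(dJK)$ operations and the single product $Gz_t$. We will take $G$ proportional to $Q$, so this product costs $O(d)$ when the drift is diagonal.

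## 3 Meta-Gradients under Drift - An Overview

This section explains the results informally. Sections 5 and 6 give the precise statements.

**Tracking without optimism.** Without hints, (2) makes the error oscillate along each eigenvector of $GH$, at a frequency $\omega_i$ equal to the square root of the eigenvalue. For $G=Q/\sigma^2$ this is $\sqrt{\lambda_i}/\sigma$, which is the rate at which the Kalman filter forgets in that direction under slow drift. The learner thus finds the right time scales without computing them.

The oscillations need damping. Heuristically, friction $\phi$ leaves an error of order $\sigma^2(\phi+\omega_i^2/\phi)$, so direction $i$ requires $\phi\approx\omega_i$. A momentum parameter supplies the same friction in all directions.

**Theorem 1 (Informal).** *On some problems, every choice of fixed per-feature step sizes and momentum has error at least of order $\sqrt d\,\mathcal E^*$.*

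The formal statement is Theorem 3 and the example after it.

**Tracking with optimism.** A moving average with rate $\rho_k$ follows oscillations slower than $\rho_k$. Pulling $w_t$ towards it therefore damps only the faster ones. At frequency $\omega$, the total friction is about $\frac\gamma K\sum_{\rho_k\le\omega}\rho_k\approx\gamma\omega/K$. This is within a factor $K/\gamma$ of the right value in every direction at once.

The remaining error is a resonance. Learners with different gains resonate at different frequencies, and the gains in Algorithm 2 make these resonances cancel.

**Theorem 2 (Informal).** *With $d\cdot\mathrm{polylog}(\tau)$ memory and time per round, Algorithm 1 achieves $\mathcal E\le\kappa\,\mathrm{polylog}(\tau)\,\mathcal E^*$. For fixed $\epsilon$ and $\kappa$, Algorithm 2 achieves $\mathcal E\le(1+\epsilon)\mathcal E^*$ at a cost of the same form, provided that $\mathcal E^*\le\sigma^2/\mathrm{polylog}(\tau)$.*

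See Corollaries 1–3 for the formal statements.

Both mechanisms have precedents. Damping that is nearly uniform across scales, built from a ladder of relaxation rates, is classical in control and in seismology (Bode, 1945; Liu et al., 1976; Oustaloup et al., 2000). Lucas et al. (2019) combine several momentum rates. Closest in spirit, Yarotsky (2025) uses long-memory momentum to improve the power-law rate of SGD on a fixed target. The nodes $c_j$ come from a rational approximation of the sign function (Kenney and Laub, 1994). They discretise the representation of exponential decay as a Cauchy mixture of oscillations, which is also used by An et al. (2023).

## 4 Analysis preliminaries: Filtering

**The Kalman filter.** The conditional covariance of $x_t^*$ given the past satisfies $P_1=Q$ and
$$P_{t+1}=Q+\big(P_t^{-1}+z_tz_t^\top/\sigma^2\big)^{-1}.$$
The filter's excess error in round $t$ is $\operatorname{tr}(H\,\mathbb EP_t)$. Its classical slow-drift approximation is $\sigma\mu$. We need lower bounds that hold at every drift speed. The first one below is a posterior Cramér–Rao bound (cf. Tichavský et al., 1998).

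**Lemma 1.** $\displaystyle\ \mathcal E^*\ge\max\Big\{\sigma\mu,\ \frac{\mu^2}{4(1+\log d)^2}\Big\}$.

Proof: Appendix B.

**Transfer functions.** For a sequence $(a_t)_{t\ge1}$, write $\hat a(\zeta)=\sum_{t\ge1}a_t\zeta^t$. For a power series $F$ with real coefficients, let $\|F\|^2$ be the sum of their squares. If $F$ is analytic on the closed unit disc, Parseval's identity gives
$$\|F\|^2=\operatorname{av}\big[|F(e^{\mathrm i\theta})|^2\big],\qquad\text{where}\quad\operatorname{av}[\,\cdot\,]=\frac1\pi\int_0^\pi(\cdot)\,d\theta .$$
If the $a_t$ are orthogonal random variables and $\hat o=F\hat a$, then
$$\sum_{t\le T}\mathbb Eo_t^2\le\|F\|^2\sum_{t\le T}\mathbb Ea_t^2. \tag{4}$$

On the unit circle we use $\nu=|1-e^{\mathrm i\theta}|=2\sin(\theta/2)$, which lies in $[2\theta/\pi,\theta]$. For $\omega,a>0$ and $r=\nu/\omega$, direct integration gives
$$\operatorname{av}\Big[\frac1{1+r^2}\Big]=\frac{\omega}{\sqrt{\omega^2+4}}\le\frac\omega2,\qquad \operatorname{av}[\mathbf 1_{r\le a}]\le\frac{a\omega}2,\qquad \operatorname{av}[r^{-2}\mathbf 1_{r\ge a}]\le\frac\omega a. \tag{5}$$

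## 5 Analysis

We first reduce the problem to one dimension. Every meta-learner that we consider satisfies
$$(1-\zeta)M(\zeta)\,\hat w=-\zeta\,G\hat g \tag{6}$$
for a scalar power series $M$ with $M(0)=1$. We split the meta-gradient into its conditional mean, label noise and feature noise:
$$g_t=He_t+n_t+m_t,\qquad n_t=-\eta_tz_t,\qquad m_t=(z_tz_t^\top-H)e_t .$$

**Definition 1.** The *frequencies* $\omega_i>0$ of a gain $G$ are the square roots of the eigenvalues of $GH$. Their sum is $\Omega$ and their minimum is $\omega_{\min}$. The gain *covers the drift at level $s$* if $s\ge\sigma$ and $Q\preceq s^2G$. In that case we define the benchmark
$$B_T=\Omega s^2T+\|e_0\|_H^2/\omega_{\min}.$$

For $G=Q/\sigma^2$ and $s=\sigma$, we have $\Omega s^2=\sigma\mu\le\mathcal E^*$. Our aim is therefore to compare $S_T$ with $B_T$.

Choose an $H$-orthonormal basis $b_1,\dots,b_d$ with $GHb_i=\omega_i^2b_i$, and set
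$$e_t^i=b_i^\top He_t,\qquad\xi_t^i=b_i^\top H\xi_t/\omega_i,\qquad n_t^i=b_i^\top n_t,\qquad m_t^i=b_i^\top m_t .$$
Then $\|e_t\|_H^2=\sum_i(e_t^i)^2$. The responses to drift and to noise are
$$F_\omega=\frac{\omega(1-\zeta)M}{D_\omega},\qquad N_\omega=\frac{\omega^2\zeta}{D_\omega},\qquad\text{where}\quad D_\omega=(1-\zeta)^2M+\omega^2\zeta .$$

**Lemma 2.** *Under (6), as formal power series,*
$$\hat e^i=F_{\omega_i}\cdot\big(\zeta e_0^i/\omega_i-\hat\xi^i\big)-N_{\omega_i}\cdot\big(\hat n^i+\hat m^i\big). \tag{7}$$
*For each $i$, the variables $\xi_t^i,m_t^i,n_t^i$ ($t\ge1$) are centred and pairwise orthogonal, with*
$$\mathbb E(n_t^i)^2=\sigma^2,\qquad\mathbb E(m_t^i)^2\le\kappa\,\mathbb E\|e_t\|_H^2 .$$
*The variances $q_i=\mathbb E(\xi_t^i)^2$ sum to $\operatorname{tr}(G^{-1}Q)$. If $G$ covers the drift at level $s$, then each $q_i\le s^2$.*

Proof: Appendix B. The first consequence is that constant momentum does not improve on the classical error formula for LMS, whatever the step sizes.

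**Theorem 3.** *Let $w_1=0$ and $w_{t+1}=\beta w_t-Gg_t$, where $\beta\in[0,1]$ and $G\succ0$ is diagonal. Then*
$$\mathcal E\ge\sigma\sum_{i=1}^d\sqrt{Q_{ii}H_{ii}} .$$

Proof: Appendix B. The case $\beta=0$ is LMS with per-feature step sizes, the class within which gain adaptation searches. The case $\beta=1$ is (2) without hints, and the values in between give Heavy Ball.

For an example, take Gaussian features with $H=(1-\frac1d)\mathbf 1\mathbf 1^\top+\frac1dI$, and let $Q=qI$. The lower bound equals $\sigma d\sqrt q$, while $\sigma\mu\le2\sigma\sqrt{qd}$. For small $q$, Corollary 2 below gives $\mathcal E^*\le2\sigma\mu$. The ratio to the Kalman filter is then at least $\sqrt d/4$.

## 6 Tracking meets Optimism

By (2) and (3), Algorithm 1 satisfies (6) with
$$M(\zeta)=1+\frac\gamma K\sum_{k=1}^K\frac{\rho_k\zeta}{1-(1-\rho_k)\zeta}. \tag{8}$$
From now on $M$ denotes this function, and $\Lambda=200K/\gamma$. The next lemma shows that the error in each direction is at most proportional to its own frequency.

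**Lemma 3.** *If $2^{-K}\le\omega\le\frac12$, then $D_\omega$ has no zero in the closed unit disc, and*
$$\|F_\omega\|^2+\|N_\omega\|^2\le\Lambda\omega .$$

Proof: Appendix B.

**Theorem 4.** *Let $G$ cover the drift at level $s$. If $\omega_{\min}\ge2^{-K}$ and $2\kappa\Lambda\Omega\le1$, then Algorithm 1 satisfies $S_T\le2\Lambda B_T$ for all $T$.*

*Proof.* All frequencies are at most $\Omega\le\frac12$, so Lemma 3 applies. By Lemma 2 and (4),
$$S_T\le\sum_i\Big[\|F_{\omega_i}\|^2\Big(\frac{(e_0^i)^2}{\omega_i^2}+s^2T\Big)+\|N_{\omega_i}\|^2\big(s^2T+\kappa S_T\big)\Big]\le\Lambda B_T+\kappa\Lambda\Omega S_T. \tag{9}$$
The last term is at most $S_T/2$, and $S_T$ is finite. ∎

**Corollary 1.** *Let $\gamma=\frac12$, and let $K$ be the least positive integer with $2^K\ge800K\tau$. Set $s=\max\{\sigma,2\kappa\Lambda\mu\}$ and $G=Q/s^2$. Then $K=O(\log\tau)$, and Algorithm 1 achieves*
$$\mathcal E=O\big(\sigma\mu\log\tau+\kappa\mu^2\log^2\tau\big)=O(\kappa\log^4\tau)\,\mathcal E^* .$$

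*Proof.* Here $\Omega=\mu/s$ and $\omega_{\min}=\sqrt{\lambda_d}/s\ge1/(800K\tau)$. Theorem 4 gives $\mathcal E\le2\Lambda s\mu$. Now apply Lemma 1 and $\tau\ge d$. ∎

### 6.1 Ensembles of Optimistic Learners

Scaling the gain by $c_j^2$ leaves the basis $b_i$ unchanged and multiplies each frequency by $c_j$. By (7), the ensemble therefore responds to drift and label noise through
$$\bar F_\omega=\frac1J\sum_{j=1}^J\frac{F_{c_j\omega}}{c_j},\qquad\bar N_\omega=\frac1J\sum_{j=1}^JN_{c_j\omega}.$$
Averaging replaces the factor $\Lambda$ of Lemma 3 with a factor close to one.

**Lemma 4.** *The nodes satisfy $\frac1{2J}\le c_j\le2J$ and $\frac1J\sum_j(1+c_j^2)=2J$. There is a universal constant $C_0\ge1$ such that, for $2J\cdot2^{-K}\le\omega\le\frac1{4J}$,*
$$\|\bar F_\omega\|^2+\|\bar N_\omega\|^2\le\Big(\frac{1+\gamma}{1-\gamma}+\frac{C_0\Lambda^2}J\Big)\omega .$$

Proof: Appendix B.

**Theorem 5.** *Let $G$ cover the drift at level $s$. If $\omega_{\min}\ge2J\cdot2^{-K}$ and $4\kappa\Lambda J\Omega\le1$, then Algorithm 2 satisfies, for all $T$,*
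$$S_T\le\Big(\frac{1+\gamma}{1-\gamma}+\frac{C_0\Lambda^2}J+4\kappa\Lambda^2J\Omega\Big)B_T .$$

*Proof.* Average (7) over the members. The initial error, the drift and the label noise are common to all members, so they pass through $\bar F_{\omega_i}$ and $\bar N_{\omega_i}$. As in (9), Lemma 4 bounds their contribution by the first two terms of the claim.

The feature noise differs between members. For each member it is centred and orthogonal to the drift and the label noise, so it produces no cross terms with them. By convexity, its contribution to the average is at most the average of its contributions to the members.

The gain $c_j^2G$ covers the drift at level $s\max\{1,1/c_j\}$, with benchmark at most $(c_j+1/c_j)B_T$. Since $\frac1{2J}\le c_j\le2J$, Theorem 4 applies to member $j$. Its cumulative error is therefore at most $2\Lambda(c_j+1/c_j)B_T$. As in the last term of (9), its feature noise contributes at most
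$$\kappa\Lambda c_j\Omega\cdot2\Lambda(c_j+1/c_j)B_T=2\kappa\Lambda^2\Omega(1+c_j^2)B_T .$$
By Lemma 4, the average over $j$ is $4\kappa\Lambda^2J\Omega B_T$. ∎

This gives our main result.

**Corollary 2.** *There is a universal constant $c>0$ with the following property. Let $\epsilon\in(0,1]$ and $L=\log(\tau/\epsilon)$, and assume that*
$$\frac\mu\sigma\le\frac{c\,\epsilon^6}{\kappa L^4}. \tag{10}$$
*Let $G$ satisfy*
$$(1+\epsilon/10)^{-1}\,Q/\sigma^2\preceq G\preceq(1+\epsilon/10)\,Q/\sigma^2. \tag{11}$$
*Then, for parameters $\gamma,K,J$ that depend only on $\epsilon$ and $\tau$, Algorithm 2 satisfies*
$$S_T\le(1+\epsilon)\,\sigma\mu\,T+2\tau\|e_0\|_H^2\quad\text{for all }T,\qquad\text{and hence}\quad\mathcal E\le(1+\epsilon)\,\mathcal E^* .$$
*Apart from storing $G$ and computing $Gz_t$, it uses $O(dL^3/\epsilon^3)$ memory and time per round.*

Proof: Appendix B. By Lemma 1, $\mu/\sigma\le\mathcal E^*/\sigma^2$. Condition (10) therefore holds as soon as the Kalman filter's excess error is a small enough fraction of the label noise. That fraction depends on the dimension and on the conditioning of $H$ only through $L$.

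### 6.2 Learning the Gain

It remains to obtain (11) without a model. When $Q$ is diagonal, a method of moments in the spirit of Mehra (1970) does this at linear cost. Suppose that the learner knows only a number $U\ge2$ such that $d,\kappa,\|e_0\|\le U$, and such that $\sigma^2$ and the eigenvalues of $Q$ and $H$ lie in $[1/U,U]$. We may then take $\tau=2U^4$.

Run LMS from $x_1=x_0$ for $n^2$ rounds with step size $\alpha=U^{-3}$. That is, set $x_{t+1}=x_t-\alpha R_tz_t$ with residual $R_t=\langle z_t,x_t\rangle-y_t$. Form the diagonal matrix $Q'$ and the number $V$ given by
$$Q'_{ii}=\frac1{n^2}\sum_{l=1}^n\big(x_{ln+1}-x_{(l-1)n+1}\big)_i^2,\qquad V=\frac1{n^2}\sum_{t=1}^{n^2}R_t^2\Big(1-\frac\alpha2\|z_t\|^2\Big)-\frac{\operatorname{tr}Q'}{2\alpha}.$$
Then start Algorithm 2 from the last iterate with $G=Q'/V$. If this is not a positive definite matrix, continue with LMS.

**Corollary 3.** *Assume that $Q$ is diagonal and that (10) holds with $\tau=2U^4$. For $\delta\in(0,1)$ and $n=\mathrm{poly}(U,1/\epsilon,1/\delta)$, the following holds with probability at least $1-\delta$ over the first $n^2$ rounds. Conditionally on those rounds, the learner has $\mathcal E\le(1+\epsilon)\mathcal E^*$. Its total memory and its time per round are $O\big(d\,\epsilon^{-3}\log^3(U/\epsilon)\big)$.*

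Proof: Appendix B.

## 7 Conclusion

Tracking a random walk as accurately as the Kalman filter does not require a covariance matrix. A learner that meta-learns its own update already moves on the correct time scale in every direction. Hints built from its past updates supply the damping, and averaging over gains removes the remaining resonance. For slow diagonal drift, this meets all three of Sutton's criteria under arbitrary feature correlation, up to polylogarithmic factors in cost.

The results have limits. The features are independent over time. The factor $1+\epsilon$ needs (10), and outside that regime we prove only a polylogarithmic factor, with a tuned gain. A non-diagonal drift covariance must be given, and must be cheap to multiply by for the cost to stay near-linear. The constants are large and have not been optimised.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
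| **Problem** | |
| $x_t^*,\ x_t,\ e_t$ | Target, learner's parameters, their difference |
| $H,\ Q,\ \sigma^2,\ \kappa$ | Feature second moment, drift covariance, noise variance, kurtosis |
| $\lambda_i,\ \mu,\ \tau$ | Eigenvalues of $QH$, sum of their square roots, time-scale bound |
| $S_T,\ \mathcal E,\ \mathcal E^*$ | Cumulative excess error, its long-run average, the Kalman value |
| **Parameters** | |
| $w_t,\ v_t^k$ | Meta-learned update and its moving averages |
| $G,\ K,\ \gamma,\ J$ | Gain, depth, hint strength, ensemble size |
| $\omega_i,\ \Omega,\ \Lambda$ | Frequencies of $G$, their sum, $200K/\gamma$ |
| **Maps** | |
| $M,\ D_\omega$ | Meta-learner's filter, closed-loop denominator |
| $F_\omega,\ N_\omega$ | Responses to drift and noise (with bars for the ensemble) |

## B Proofs

**Proof of Lemma 1.** Change coordinates so that $Q=I$. Then $H$ has eigenvalues $\lambda_i$.

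*First bound.* Let $\psi(A)=I-(I+A)^{-1}$, so that $P_{t+1}^{-1}=\psi(P_t^{-1}+z_tz_t^\top/\sigma^2)$. Inversion is operator convex and order-reversing on positive definite matrices. Hence $\psi$ is operator concave and monotone.

By Jensen's inequality and induction, $\mathbb E[P_t^{-1}]\preceq Y_t$, where $Y_1=I$ and $Y_{t+1}=\psi(Y_t+H/\sigma^2)$. A second use of Jensen's inequality gives $\mathbb EP_t\succeq Y_t^{-1}$.

Each $Y_t$ is diagonal in an eigenbasis of $H$. Its $i$th entry decreases to the positive solution $y$ of $y^2+ay=a$, where $a=\lambda_i/\sigma^2$. Since $y\le\sqrt a$,
$$\liminf_{t\to\infty}\operatorname{tr}(H\,\mathbb EP_t)\ge\sum_i\lambda_i\frac{\sigma}{\sqrt{\lambda_i}}=\sigma\mu .$$

*Second bound.* Fix $n\le\min\{t,d\}$. Let $\Pi$ be the orthogonal projection onto the span of $z_{t-n+1},\dots,z_{t-1}$, which has rank at most $n-1$. Condition on the features and label noises before round $t$, on the targets up to round $t-n$, and on $\Pi\xi_{t-n+1},\dots,\Pi\xi_t$.

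These variables determine everything that the filter has observed. Given them, $x_t^*$ has covariance $n(I-\Pi)$. The excess error in round $t$ is therefore at least
$$n\,\mathbb E\operatorname{tr}\big(H(I-\Pi)\big)\ge n\sum_{l\ge n}\lambda_l .$$
Taking $n=\lceil i/2\rceil$ gives $\mathcal E^*\ge i^2\lambda_i/4$ for every $i$. Summing $\sqrt{\lambda_i}\le2\sqrt{\mathcal E^*}/i$ yields $\mu\le2\sqrt{\mathcal E^*}(1+\log d)$. ∎

**Proof of Lemma 2.** From $e_t-e_{t-1}=w_t-\xi_t$ we get $(1-\zeta)\hat e=\zeta e_0+\hat w-\hat\xi$. Multiply by $(1-\zeta)M$ and use (6):
$$\big((1-\zeta)^2M+\zeta GH\big)\hat e=(1-\zeta)M\,(\zeta e_0-\hat\xi)-\zeta G(\hat n+\hat m).$$
Multiplying on the left by $b_i^\top H$, and using $b_i^\top HG=\omega_i^2b_i^\top$, gives (7).

By (1) and induction, all iterates have finite second moments. Reveal the randomness in the order $\xi_1,z_1,\eta_1,\xi_2,\dots$. The error $e_t$ is determined before $z_t$ is revealed. Hence $\xi_1,m_1,n_1,\xi_2,\dots$ is a martingale difference sequence, which proves centring and orthogonality.

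Since $\|b_i\|_H=1$, we have $\mathbb E(n_t^i)^2=\sigma^2$. By the Cauchy–Schwarz inequality and (1), applied conditionally on $e_t$,
$$\mathbb E(m_t^i)^2\le\mathbb E\big[\langle z_t,b_i\rangle^2\langle z_t,e_t\rangle^2\big]\le\kappa\,\mathbb E\|e_t\|_H^2 .$$

Finally, $q_i=b_i^\top HQHb_i/\omega_i^2$. This is at most $s^2$ when $Q\preceq s^2G$. The identities $Hb_i/\omega_i^2=G^{-1}b_i$ and $\sum_ib_ib_i^\top=H^{-1}$ give $\sum_iq_i=\operatorname{tr}(G^{-1}Q)$. ∎

**Proof of Theorem 3.** Equation (6) holds with $M=(1-\beta\zeta)/(1-\zeta)$. Thus
$$D_\omega=1-(1+\beta-\omega^2)\zeta+\beta\zeta^2,\qquad F_\omega=\omega(1-\beta\zeta)/D_\omega .$$
By orthogonality, dropping the initial error and the feature noise from (7) can only reduce the second moment. Hence
$$\mathcal E\ge\sum_i\big(q_i\|F_{\omega_i}\|^2+\sigma^2\|N_{\omega_i}\|^2\big).$$

If some $D_{\omega_i}$ has a zero in the closed unit disc, then $\|N_{\omega_i}\|=\infty$ and we are done. Otherwise $\beta<1$, and for each $\omega=\omega_i$ the variance formula for a stable second-order autoregression gives
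$$\|1/D_\omega\|^2=\frac{1+\beta}{(1-\beta)\,\omega^2\,(2+2\beta-\omega^2)}\ge\frac1{2(1-\beta)\omega^2}.$$
Since $|1-\beta\zeta|\ge1-\beta$ on the unit circle, we obtain
$$\mathcal E\ge\frac{1-\beta}2\operatorname{tr}(G^{-1}Q)+\frac{\sigma^2}{2(1-\beta)}\operatorname{tr}(GH).$$
As $G$ is diagonal, the claim follows from the arithmetic–geometric mean inequality in each coordinate. ∎

**Proof of Lemma 3.** *The filter $M$.* Each fraction in the sum in (8) is analytic on the closed unit disc and has modulus at most one there. So $|M-1|\le\gamma\le\frac12$. At $\zeta=e^{\mathrm i\theta}$ with $0<\theta<\pi$,
$$\operatorname{Im}M=\frac\gamma K\sum_{k=1}^K\frac{\rho_k\sin\theta}{\rho_k^2+(1-\rho_k)\nu^2}>0 .$$
Suppose that $2^{-K-1}\le\nu\le1$. Then $\sin\theta\ge\frac{\sqrt3}2\nu$, and some $\rho_k$ lies in $[\nu/2,2\nu]$. The corresponding summand is at least $\frac{\sqrt3}2\cdot\frac25>\frac13$. Therefore
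$$\operatorname{Im}M\ge\frac\gamma{3K}\qquad\text{for }2^{-K-1}\le\nu\le1. \tag{12}$$

*Stability.* On the unit circle $(1-\zeta)^2/\zeta=-\nu^2$, so
$$D_\omega/\zeta=\omega^2-\nu^2M. \tag{13}$$
This is positive at $\theta=0$, lies in the open lower half-plane for $0<\theta<\pi$, and is negative at $\theta=\pi$. By conjugate symmetry it returns through the upper half-plane. Its winding number about the origin is thus $-1$, and that of $D_\omega$ is $0$. By the argument principle, $D_\omega$ has no zero in the closed disc.

*Away from resonance.* At every $\theta$,
$$|F_\omega|^2+|N_\omega|^2\le\tfrac94\,\omega^2(\omega^2+\nu^2)/|D_\omega|^2. \tag{14}$$
From (13) and $\frac12\le|M|\le\frac32$ we get
$$|D_\omega|\ge(\omega^2+\nu^2)/5\qquad\text{if }\nu\le\omega/2\text{ or }\nu\ge2\omega. \tag{15}$$
By (5), these values of $\theta$ contribute at most $\frac94\cdot25\cdot\frac\omega2\le29\omega$.

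*At resonance.* The series $\zeta/D_\omega$ has real coefficients, and its coefficient of $\zeta$ is $1$. Extracting this coefficient from the imaginary part and using (13) gives
$$\operatorname{av}\Big[\frac{\nu^2\,\operatorname{Im}M\,\sin\theta}{|D_\omega|^2}\Big]=\frac12 .$$
The integrand is non-negative. On the band $\omega/2\le\nu\le2\omega$, inequality (12) applies, and the numerator is at least $\frac{\sqrt3}2\big(\frac\omega2\big)^3\frac\gamma{3K}$. Hence
$$\operatorname{av}\big[\mathbf 1_{\text{band}}|D_\omega|^{-2}\big]\le\frac{14K}{\gamma\omega^3}.$$
By (14), the band contributes at most $\frac{45}4\omega^4\cdot14K/(\gamma\omega^3)\le158K\omega/\gamma$. The two contributions sum to at most $\Lambda\omega$. ∎

**Proof of Lemma 4.** *A quadrature identity.* Let $\operatorname{Re}p>0$ and $u=\frac{1-p}{1+p}$, so that $|u|<1$. For $c=\tan\phi$,
$$\frac{1+c^2}{c^2+p^2}=\frac1p\cdot\frac{1-u^2}{1-2u\cos2\phi+u^2}=\frac1p\Big(1+2\sum_{k\ge1}u^k\cos2k\phi\Big).$$
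Average over $\phi_j=\frac{(2j-1)\pi}{4J}$. The mean of $\cos2k\phi_j$ is $(-1)^l$ if $k=2Jl$ for an integer $l$, and zero otherwise. Hence
$$\frac1J\sum_j\frac{1+c_j^2}{c_j^2+p^2}=\frac1p\cdot\frac{1-u^{2J}}{1+u^{2J}}. \tag{16}$$
Multiplying by $p^2$ and letting $p\to\infty$ along the reals gives $\frac1J\sum_j(1+c_j^2)=2J$. In particular $c_j\le2J$. Since $c_{J+1-j}=1/c_j$, we also have $c_j\ge\frac1{2J}$ and $\frac1J\sum_jc_j^{-2}\le2J$.

Put $\Sigma=\frac1J\sum_j(c_j^2+p^2)^{-1}$. The left side of (16) equals $1+(1-p^2)\Sigma$. Solving for $\Sigma$ yields
$$p\Sigma=\frac1{1+p}\cdot\frac{1-u^{2J-1}}{1+u^{2J}},\qquad1-p^2\Sigma=\frac1{1+p}\cdot\frac{1+u^{2J-1}}{1+u^{2J}}. \tag{17}$$

*The ensemble's response.* Each $c_j\omega$ lies in $[2^{-K},\frac12]$. By Lemma 3, Parseval's identity applies to $\bar F_\omega$ and $\bar N_\omega$.

For $0<\theta<\pi$, set $r=\nu/\omega$ and $p=-\mathrm i\,r\sqrt M$, using the principal root. Then $\operatorname{Re}p=r\operatorname{Im}\sqrt M>0$. By (13), $D_{c\omega}=\zeta\omega^2(c^2+p^2)$. It follows that
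$$|\bar F_\omega|=r|M||\Sigma|=|M|^{1/2}|p\Sigma|,\qquad\bar N_\omega=\frac1J\sum_j\frac{c_j^2}{c_j^2+p^2}=1-p^2\Sigma. \tag{18}$$

Let $y=J\operatorname{Re}p/|1+p|^2$. Since $|u|^2=1-4\operatorname{Re}p/|1+p|^2$, we have $|u|^J\le e^{-2y}$. The last factor in each formula of (17) therefore has modulus at most
$$\frac{1+|u|^J}{1-|u|^J}\le\coth y .$$
Using $\coth^2y\le1+y^{-2}$ and $|M|\le1+\gamma$, we obtain
$$|\bar F_\omega|^2+|\bar N_\omega|^2\le(2+\gamma)\Big(\frac1{|1+p|^2}+\frac{|1+p|^2}{J^2(\operatorname{Re}p)^2}\Big). \tag{19}$$

*The window $\frac1{4J}\le r\le4J$.* We have $|1+p|^2\ge1+|p|^2\ge(1-\gamma)(1+r^2)$. By (5), the first term of (19) contributes at most
$$\frac{2+\gamma}{1-\gamma}\cdot\frac\omega2\le\frac{1+\gamma}{1-\gamma}\,\omega .$$
In the window, the assumptions on $\omega$ give $2^{-K-1}\le\nu\le1$. By (12),
$$\operatorname{Re}p=\frac{r\operatorname{Im}M}{2\operatorname{Re}\sqrt M}\ge\frac{r\gamma}{9K}.$$
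Also $|1+p|^2\le3(1+r^2)$. The second term of (19) is therefore $O\big(\Lambda^2J^{-2}(1+r^{-2})\big)$. By (5), $\operatorname{av}[(1+r^{-2})\mathbf 1_{\text{window}}]\le6J\omega$. So this term contributes $O(\Lambda^2\omega/J)$.

*Outside the window.* Here (15) applies to every frequency $c_j\omega$, and gives $|c_j^2+p^2|\ge(c_j^2+r^2)/5$. We insert this in (18).

- If $r<\frac1{4J}$, then $|\bar F_\omega|\le15Jr\le4$ and $|\bar N_\omega|\le5$.
- If $r>4J$, then $|\bar F_\omega|\le8/r$ and $|\bar N_\omega|\le10J/r^2\le3/r$.

By (5), these ranges contribute $O(\omega/J)$. Adding the contributions proves the lemma. ∎

**Proof of Corollary 2.** Take $\gamma=\epsilon/20$, so that $\Lambda=4000K/\epsilon$, and take $J=\lceil9C_0\Lambda^2/\epsilon\rceil$. Let $K$ be the least positive integer for which $2^K\ge4J\tau$. Then
$$K=O(L),\qquad J=O(L^2/\epsilon^3),\qquad\Lambda^2J=O(L^4/\epsilon^5),$$
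which gives the stated cost.

Write $a=\sqrt{1+\epsilon/10}$. By (11), $G$ covers the drift at level $s=a\sigma$. The eigenvalues of $H^{1/2}GH^{1/2}$ are monotone in $G$. Hence
$$\Omega\le a\mu/\sigma,\qquad\omega_{\min}\ge1/(a\tau)\ge2J\cdot2^{-K}.$$
For small enough $c$, condition (10) gives $4\kappa\Lambda^2J\Omega\le\epsilon/9$. In particular, Theorem 5 applies. Since $\frac{1+\gamma}{1-\gamma}\le1+\epsilon/9$, it yields
$$S_T\le(1+\epsilon/3)\big(a^3\sigma\mu T+a\tau\|e_0\|_H^2\big)\le(1+\epsilon)\sigma\mu T+2\tau\|e_0\|_H^2 .$$
Lemma 1 completes the proof. ∎

**Proof of Corollary 3.** Throughout, $C_U$ denotes quantities bounded by a fixed polynomial in $U$.

*The LMS error stays bounded.* By (1), $\mathbb E[\|z_t\|^2\langle z_t,a\rangle^2]\le\kappa\operatorname{tr}(H)\|a\|_H^2$ for every $a$. Also $\alpha\kappa\operatorname{tr}H\le1$. Hence
$$\mathbb E\|e_{t+1}\|^2\le(1-\alpha/U)\,\mathbb E\|e_t\|^2+\alpha^2\sigma^2\operatorname{tr}H+\operatorname{tr}Q ,$$
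and so $\sup_t\mathbb E\|e_t\|^2\le C_U$.

*The drift.* If $x$ is replaced by $x^*$ in the definition of $Q'_{ii}$, the result is $Q_{ii}$ times the mean of $n$ independent squared standard Gaussians. Its expected distance from $Q_{ii}$ is at most $C_U/\sqrt n$.

Over one block, the increment of $x^*$ has $L^2$ norm at most $C_U\sqrt n$, and that of $e$ has $L^2$ norm at most $C_U$. The replacement therefore changes each of the $n$ squares by at most $C_U\sqrt n$ in $L^1$. Thus $\mathbb E|Q'_{ii}-Q_{ii}|\le C_U/\sqrt n$.

*The noise.* Let $e_t'=e_t-\alpha R_tz_t$, so that $e_{t+1}=e_t'-\xi_{t+1}$ and $\mathbb E\|e'_t\|^2\le C_U$. Expanding $\|e_{t+1}\|^2$ and using $R_t=\langle z_t,e_t\rangle-\eta_t$ gives
$$R_t^2\Big(1-\frac\alpha2\|z_t\|^2\Big)-\frac{\|\xi_{t+1}\|^2}{2\alpha}=\eta_t^2-\eta_t\langle z_t,e_t\rangle-\frac{\langle\xi_{t+1},e_t'\rangle}\alpha+\frac{\|e_t\|^2-\|e_{t+1}\|^2}{2\alpha}.$$
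Average this over $t\le n^2$. The last term telescopes. The two terms before it are martingale differences with variances at most $C_U$. The averages of $\eta_t^2$ and $\|\xi_{t+1}\|^2$ are within $C_U/n$ of $\sigma^2$ and $\operatorname{tr}Q$ in $L^1$. Together with the bound on $Q'$, this gives $\mathbb E|V-\sigma^2|\le C_U/\sqrt n$.

*Conclusion.* Recall that $\sigma^2$ and all $Q_{ii}$ are at least $1/U$. By Markov's inequality and a union bound over the $d+1$ estimates, $G=Q'/V$ satisfies (11) with probability at least $1-\delta$ once $n\ge C_U/(\epsilon\delta)^2$.

Now condition on all the randomness of the first $n^2$ rounds. The gain and the current error are then fixed, and the later drift, features and noise are independent of them. Corollary 2 applies from that round on. The first phase uses $O(d)$ memory and time per round. ∎
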